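\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{openproblem}[theorem]{Open Problem}
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\numberwithin{table}{section}

\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\pr}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\BPP}{\mathsf{BPP}}
\newcommand{\bit}{\mathsf{bit}}
\DeclareMathOperator{\Tr}{Tr}

\title{Privately Estimating White-Box Statistics:\\ Sample-and-Aggregate Is Nearly Optimal in Polynomial Time}
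\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sample-and-aggregate turns an estimator that needs $s$ samples into a differentially private one that needs about $s/\varepsilon$. Recent methods reduce this to about $s+1/\varepsilon$, but they take exponential time. The known lower bounds for these methods treat the estimator as a black box, which leaves open whether an efficient algorithm could do better by reading its code. We show that, in general, it cannot do much better. We give a fixed problem with a polynomial-time $s$-sample estimator such that, unless $\NP\subseteq\BPP$, no polynomial-time private algorithm succeeds with $s^{1-\gamma}/\varepsilon$ samples, for any constant $\gamma>0$. This holds even though the estimator tolerates adversarial corruption of a constant fraction of its input. Under the same assumption, the classical private learner for parities has nearly optimal sample complexity among polynomial-time proper learners.
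\end{abstract}

{\small\tableofcontents}
\newpage

\section{Introduction}

Differential privacy \cite{DMNS06} requires that no single record has much effect on the distribution of an algorithm's output. Few estimators are designed with this requirement in mind, so it is useful to have general methods that add privacy to an existing estimator.

The standard such method is sample-and-aggregate \cite{NRS07}. Suppose an estimator $f$ is accurate given $s$ samples. We run it on about $t$ disjoint batches and privately combine the answers, where $t$ is $1/\varepsilon$ times a logarithmic factor. This is computationally cheap, but it uses about $st$ samples.

For estimators that fail with very small probability, about $s+t$ samples suffice if we may evaluate $f$ exponentially many times \cite{LRSS25}. Steinke and Steinke \cite{SS25} used covering designs to interpolate between these two methods. Roughly, saving a factor of $g$ over sample-and-aggregate costs $e^{\Theta(g)}$ evaluations of $f$, and this many are necessary \cite{SS25,BLMS26}.

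However, those lower bounds work by hiding information inside an oracle. In practice we usually have the code of $f$. We often know the statistical model as well, and are free to discard $f$ and design a new algorithm. We may even have an efficient \emph{robust} estimator, which has been the starting point for many efficient private algorithms \cite{DL09,HKMN23}. An oracle lower bound does not constrain any of these approaches.

\subsection{Our Contributions}

We show that all of these advantages together do not, in general, yield a polynomial saving over sample-and-aggregate. For outputs of $\kappa\ge1$ bits, we set
\begin{equation}\label{eq:t}
t:=\frac1\varepsilon\log\min\{2^\kappa,1/\delta\},\qquad\text{where } 0<\varepsilon\le1 \text{ and } 0\le\delta\le\varepsilon^2/4 .
\end{equation}

\begin{theorem}[Main Result]\label{thm:main}
There is a deterministic polynomial-time estimator $f$ and, for every power of two $s\ge512$ and every $\kappa\in[s]$, a class $\mathcal P_{s,\kappa}$ of distributions on $\mathrm{poly}(s)$-bit records with a parameter $\nu:\mathcal P_{s,\kappa}\to\{0,1\}^\kappa$, such that the following hold. Call an algorithm \emph{accurate} if, for all $\mathcal D\in\mathcal P_{s,\kappa}$, it outputs $\nu(\mathcal D)$ with probability at least $0.9$ given independent samples from $\mathcal D$.
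\begin{itemize}
\item \textbf{Robust Estimation:} Let $\mathcal D\in\mathcal P_{s,\kappa}$ and $n\ge s$. With probability at least $1-e^{-n/64}$ over $X\gets\mathcal D^n$, we have $f(X')=\nu(\mathcal D)$ for every $X'$ that differs from $X$ in at most $n/16$ records.
\item \textbf{Private Estimation:} There is an accurate $(\varepsilon,\delta)$-differentially private algorithm that uses $O(s+t)$ samples. Sample-and-aggregate gives a polynomial-time one that uses $O(st)$ samples.
\item \textbf{Hardness:} Fix $\gamma>0$ and let $\varepsilon,\delta,\kappa,n$ depend on $s$. Suppose a polynomial-time algorithm is accurate and $(\varepsilon,\delta)$-differentially private with
\begin{equation}
n\le s^{1-\gamma}\,t
\end{equation}
samples, for all sufficiently large $s$. Then $\NP\subseteq\BPP$.
\end{itemize}
\end{theorem}

A few comments on Theorem \ref{thm:main} are in order:
\begin{enumerate}
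\item The private algorithm may be tailored to the problem and need not call $f$ at all. In particular, the theorem covers every method that takes the code of an estimator as input.

\item For $t=\Theta(s)$ the gap is nearly quadratic: $O(s)$ samples suffice with unbounded time, while $s^{2-\gamma}$ do not suffice in polynomial time. This happens for a one-bit output with $\varepsilon=1/s$. It also happens at $\varepsilon=1$, with $\delta=0$ and $\kappa=s$.

\item Robust estimators can be made private at little statistical cost if time is unlimited \cite{HKMN23,AUZ23}. The theorem determines the worst-case cost of doing so in polynomial time, up to a factor of $s^\gamma$. It is the same as the cost for an estimator with no robustness guarantee.

\item Some complexity assumption is needed. For $\kappa=1$, the $O(s+t)$-sample algorithm runs in polynomial time given an $\NP$ oracle.

\item Stronger assumptions give stronger conclusions (Section \ref{sec:variants}). If satisfiability of size-$\ell$ instances needs randomised time $\exp(\ell^{\Omega(1)})$, then $s^\gamma$ can be replaced by $\mathrm{polylog}(s)$. If one-way functions exist, then hardness holds on average over an efficiently samplable prior.
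\end{enumerate}

The problem in Theorem \ref{thm:main} is built for the purpose. The same construction also applies to a classical problem, learning parities, which is the example used in \cite{SS25} to separate covering designs from sample-and-aggregate. Here a record is $(a,\langle\theta,a\rangle)$, where $\theta\in\F_2^d$ is unknown and $a$ is drawn from a distribution $\mathcal A$ on $\F_2^d$.

\begin{theorem}[Learning Parities]\label{thm:parity}
Fix $\gamma>0$ and let $\varepsilon\in(0,1]$, $\beta\in(0,1/4]$, and $n$ depend on $d$. Unless $\NP\subseteq\BPP$, no polynomial-time $(\varepsilon,0)$-differentially private algorithm does either of the following for all sufficiently large $d$.
\begin{itemize}
\item \textbf{One Bit:} It uses $n\le d^{1-\gamma}/\varepsilon$ samples and outputs $\theta_1$ with probability at least $0.9$, for every $\theta$ and every $\mathcal A$ such that $\pr{\langle u,a\rangle=1}\ge1/4$ for all $u$ with $u_1=1$.
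\item \textbf{Proper PAC Learning:} It uses $n\le d^{1-\gamma}\log(1/\beta)/\varepsilon$ samples and, for every $\theta$ and $\mathcal A$, outputs with probability at least $1-\beta$ a vector $\hat\theta$ such that $\mathbb P_{a\gets\mathcal A}[\langle\hat\theta,a\rangle\ne\langle\theta,a\rangle]\le1/4$.
\end{itemize}
\end{theorem}

For the first task, $O(d+1/\varepsilon)$ samples suffice with unbounded time, and sample-and-aggregate uses $O(d/\varepsilon)$. For the second, Kasiviswanathan, Lee, Nissim, Raskhodnikova, and Smith \cite{KLNRS11} gave an exponential-time learner with $O((d+\log(1/\beta))/\varepsilon)$ samples and, for $\beta\ge2^{-d}$, a polynomial-time learner with $O(d\log(1/\beta)/\varepsilon)$ samples. Thus both polynomial-time algorithms are optimal up to a factor of $d^\gamma$.

\subsection{Our Techniques}

\textbf{Lower Bound:}
We turn an instance $\Phi$ of an $\NP$-complete problem into a linear code in which each codeword carries one distinguished bit. If $\Phi$ is unsatisfiable, the bit can be decoded efficiently despite many errors. If $\Phi$ is satisfiable, a few symbols can be changed to give another codeword with the opposite bit.

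The records are symbols of a random codeword, and the goal is to estimate its bit. In the unsatisfiable case, an accurate algorithm finds the bit. In the satisfiable case, deleting a few records makes the bit independent of the data, so a private algorithm cannot reliably find it. Running the algorithm therefore decides $\Phi$.

The difficulty is the size of the gap. The sparse codeword must involve fewer than $s^\gamma$ out of $s$ records, while the decoder must correct $\Omega(s)$ of them. Moreover, the decoder must work without being able to certify that the code has large distance, since such a certificate would decide $\Phi$.

\textbf{The Code:}
We write a satisfying assignment as one element $w$ of an exponentially large field and describe it by its powers $1,w,w^2,\dots$. Some $\F_2$-linear constraints on such sequences express satisfiability, in the following strong sense: any nonzero solution that obeys a short linear recurrence yields a satisfying assignment.

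We then relate short recurrences to sparsity. We use a dictionary of polynomially many rank-one matrices such that, for every $w$, the matrix $(w^{j+j'})_{j,j'}$ is a combination of very few of them. Conversely, every sparse combination has low rank. If its entries depend only on $j+j'$, then low rank gives a short recurrence. The PCP theorem is not used.

\textbf{Decoding:}
Errors add a low-rank matrix, but its entries need not depend only on $j+j'$. The decoder solves three linear systems. The first reduces the error to a sequence with a short recurrence. The second finds a filter that removes all violations of the constraints; when $\Phi$ is unsatisfiable, such a filter must remove the error too. The third recovers the bit from the filtered sequence.

\section{Related Work}

\subsection{Black-Box Methods}
Linder, Raskhodnikova, Smith, and Steinke \cite{LRSS25} extended the shifted inverse mechanism \cite{FDY22} to arbitrary functions and proved query lower bounds. Steinke and Steinke \cite{SS25} showed that the number of queries needed for statistical accuracy is governed by $\binom nt/\binom{n-s}t$, for a value of $t$ similar to ours. This ratio is $e^{\Theta(st/n)}$ when $n\ge2(s+t)$. Brown, Linder, Majid, and Singhal \cite{BLMS26} achieved this tradeoff in running time for monotone statistics and extended the query lower bound to them. Afzali, Ashtiani, and Smith \cite{AAS26} study vector-valued functions.

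The lower bound of \cite{SS25} hides a small set of decisive records and applies group privacy. We follow that outline, but the set is hidden by an $\NP$ witness instead of an oracle.

\subsection{Computational Lower Bounds}
Under cryptographic assumptions, it is hard to privately generate synthetic data \cite{DNRRV09,UV11} or to privately learn certain classes \cite{BZ16}. Those tasks have long outputs. For a one-bit output, sample-and-aggregate limits the gap to a factor of $O(1/\varepsilon)$, so the question becomes quantitative.

Georgiev and Hopkins \cite{GH22} showed that private algorithms with very small failure probability are robust, and deduced information-computation gaps for several private tasks, including learning parities. See \cite{ABCS26,CDMM26} for recent gaps in regression and Bayesian estimation. The second part of Theorem \ref{thm:parity} uses the argument of \cite{GH22}; our code is what makes the resulting bound nearly tight. Theorem \ref{thm:main} cannot be deduced from hardness of robust estimation, because its robust version is easy.

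\subsection{Codes and Hardness of Approximation}
Hardness of approximating the nearest codeword goes back to \cite{ABSS97,Has01}. The idea of using power sums and low-rank Hankel matrices to obtain a polynomial gap without PCPs comes from OpenAI's recent work on the closest vector and nearest codeword problems \cite{Ope26}.\footnote{We cite this work from memory and rely on none of its statements.} Our construction implies that the nearest codeword in length $d$ is $\NP$-hard to approximate within $d^{1-\gamma}$; we claim no priority for that consequence. Theorem \ref{thm:main} needs more, namely efficient decoding on unsatisfiable instances.

Several other ingredients are borrowed. Writing a Boolean assignment as one field element follows Kipnis and Shamir \cite{KS99}. Our dictionary is the encoding of Parvaresh and Vardy \cite{PV05}, as used by Guruswami, Umans, and Vadhan \cite{GUV09}. The squaring constraint and the use of annihilating polynomials come from the decoding of BCH codes \cite{Pet60}. Amplifying fault tolerance with committees is standard \cite{Bra87,AEL95}.

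\section{Preliminaries}

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, and $\log$ has base $e$. A dataset is a tuple of $n$ records, any of which may be a null symbol $\bot$. The weight of a word is its number of nonzero symbols. Squares and traces of vectors are taken coordinatewise.

In the hardness statements, $n$ and $\kappa$ are polynomially bounded and computable in time polynomial in $s$ (or $d$). Algorithms may be randomised and are given these parameters.

\subsection{Differential Privacy}

As in \cite{SS25}, two datasets are neighbours if one results from the other by replacing a record with $\bot$. Our lower bounds therefore also hold for privacy under arbitrary replacements.

\begin{definition}[Differential Privacy \cite{DMNS06,DKMMN06}]
An algorithm $M$ is $(\varepsilon,\delta)$-differentially private if $\pr{M(x)\in V}\le e^\varepsilon\pr{M(x')\in V}+\delta$ for all neighbours $x,x'$ and all events $V$.
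\end{definition}

Iterating the definition gives \emph{group privacy}: if $x$ and $x'$ are at most $\tau$ steps apart, then
\begin{equation}\label{eq:group}
\pr{M(x)\in V}\le e^{\varepsilon\tau}\pr{M(x')\in V}+(e^{\varepsilon\tau}-1)\,\delta/\varepsilon .
\end{equation}
We use it mainly in the following form.

\begin{lemma}[Hiding]\label{lem:hide}
Let $t$ be as in Equation \ref{eq:t}. Let $X,X',\nu$ be jointly distributed, where $\nu$ is uniform on $\{0,1\}^\kappa$ and independent of $X'$. Suppose $X'$ is obtained from $X$ by nulling some records, at most $t/50$ of them in expectation. Then every $(\varepsilon,\delta)$-differentially private $M$ has $\pr{M(X)=\nu}\le0.8$.
\end{lemma}
\begin{proof}
Let $Y=e^{\varepsilon t}=\min\{2^\kappa,1/\delta\}\ge2$. Independence gives $\pr{M(X')=\nu}\le1/Y$. Also $\delta/\varepsilon\le\sqrt\delta/2\le Y^{-1/2}/2$. By Markov's inequality, more than $t/4$ records are nulled with probability at most $0.08$. Otherwise we apply Equation \ref{eq:group} with $\tau=t/4$ and $V=\{\nu\}$. Averaging gives
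\[
\pr{M(X)=\nu}\le0.08+Y^{-3/4}+\tfrac12\big(Y^{-1/4}-Y^{-1/2}\big)\le0.08+0.595+0.125=0.8 . \qedhere
\]
\end{proof}

The upper bounds use a standard tool.

\begin{lemma}[Private Selection \cite{MT07,DL09}]\label{lem:select}
There is an absolute constant $C$ with the following property. Suppose that, for each $y\in\{0,1\}^\kappa$, the loss $L(x,y)$ changes by at most $1$ between neighbours. Then some $(\varepsilon,\delta)$-differentially private algorithm outputs $y$ with probability at least $0.99$ whenever $L(x,y')\ge L(x,y)+Ct$ for all $y'\ne y$.
\end{lemma}

If $2^\kappa\le1/\delta$, this is the exponential mechanism. Otherwise it is propose-test-release, applied to the gap between the two smallest losses. Both take polynomial time when $-L(x,y)$ counts the occurrences of $y$ in an explicit list.

\subsection{Quadratic Equations}

A \emph{quadratic system of size $\ell$} consists of equations $\alpha^{(k)}_0+\sum_{i,j\in[\ell]}\alpha^{(k)}_{ij}u_iu_j=0$ over $\F_2$, for $k\in[\ell]$. Deciding satisfiability is $\NP$-complete, since each gate of a circuit is one such equation. A system can be padded to any larger size.

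\begin{lemma}\label{lem:pencil}
Let $\Phi$ be a quadratic system of size $\ell$ and let $b=1+\ell+\ell^2$. Let $\K$ be a finite field of characteristic $2$, and let $\xi\in\K$ be such that $1,\xi,\dots,\xi^{\ell-1}$ are linearly independent over $\F_2$. We can efficiently compute matrices $A,B$ over $\K$ with $b$ columns such that:
\begin{enumerate}
\item If $\Phi$ is satisfiable, then $Ay=wBy$ for some $w\in\K$ and some $y\in\F_2^b$ with first coordinate $y_0=1$.
\item If $\Phi$ is unsatisfiable, $w$ lies in an extension of $\K$, and $y\in\F_2^b$ satisfies $Ay=wBy$, then $y=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Name the coordinates $y_0$, $y_i$, and $y_{ij}$, for $i,j\in[\ell]$. Let $Ay=wBy$ be the system
\[
\sum_i\xi^{i-1}y_i=wy_0,\qquad
\sum_i\xi^{i-1}y_{ij}=wy_j\ \ (j\in[\ell]),\qquad
\alpha^{(k)}_0y_0+\sum_{i,j}\alpha^{(k)}_{ij}y_{ij}=0\ \ (k\in[\ell]).
\]
A satisfying assignment $u$ gives the solution $y_0=1$, $y_i=u_i$, $y_{ij}=u_iu_j$, $w=\sum_i\xi^{i-1}u_i$.

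Conversely, take a solution with $y\in\F_2^b$. If $y_0=0$, linear independence forces all $y_i=0$ and then all $y_{ij}=0$. If $y_0=1$, then $w=\sum_i\xi^{i-1}y_i$, and linear independence forces $y_{ij}=y_iy_j$. In that case $(y_i)_{i\in[\ell]}$ satisfies $\Phi$.
\end{proof}

\section{Our Construction}

Fix a quadratic system $\Phi$ of size $\ell$ and integers $h\ge2$ and $m\ge1$. Let $q$ be the least power of two with $q\ge2mh\ell$, and set
\begin{equation}
\K=\F_{q^\ell}=\F_q(\xi),\qquad\Sigma=\F_q^m,\qquad D=h^m-1 .
\end{equation}
These fields can be constructed deterministically in time $\mathrm{poly}(q)$ \cite{Sho90}. Let $A,B,b$ be as in Lemma \ref{lem:pencil}. Our words have one symbol from $\K^b$ at each position $\sigma\in\Sigma$.

\begin{theorem}[The Code]\label{thm:code}
In time $\mathrm{poly}(q^m)$ we can compute a basis of an $\F_2$-linear code $\mathcal C\subseteq(\K^b)^\Sigma$ and an $\F_2$-linear map $\bit:\mathcal C\to\F_2$ with the following properties.
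\begin{itemize}
\item \textbf{Sparse Codeword:} If $\Phi$ is satisfiable, some $c\in\mathcal C$ with $\bit(c)=1$ has weight at most $q$.
\item \textbf{Distance:} If $\Phi$ is unsatisfiable, every $c\in\mathcal C$ with $\bit(c)=1$ has weight at least $h^m$.
\item \textbf{Decoding:} Let $\rho\ge1$ be an integer with $(\rho+3)^2\le h^m$. Algorithm \ref{alg:decode} runs in time $\mathrm{poly}(q^m)$. If $\Phi$ is unsatisfiable and its input differs from $c\in\mathcal C$ in at most $\rho$ positions, it returns $\bit(c)$.
\end{itemize}
\end{theorem}

We first define the code, and then check the three properties in turn.

Let $\V_j$ be the space of polynomials in $\K[Z]$ of degree at most $j$. Call a $\K$-linear map $\Lambda:\V_{2D}\to\K^b$ \emph{admissible} if
\begin{equation}\label{eq:admissible}
\Lambda(p^2)=\Lambda(p)^2\quad\text{and}\quad A\Lambda(p)=B\Lambda(Zp)\qquad\text{for all }p\in\V_D .
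\end{equation}
The example to keep in mind is $\Lambda(p)=p(w)\,y$, where $y\in\F_2^b$ and $Ay=wBy$. Squaring is additive in characteristic $2$. Hence the conditions are $\F_2$-linear in $\Lambda$, and it suffices to impose them on the monomials $p=Z^j$.

Write $j\in\{0,\dots,D\}$ in base $h$ as $j=\sum_{i=0}^{m-1}j_ih^i$. For $\sigma=(\sigma_0,\dots,\sigma_{m-1})\in\Sigma$, let $v_\sigma:\V_D\to\K$ be the $\K$-linear map with $v_\sigma(Z^j)=\prod_i\sigma_i^{j_i}$, where $0^0=1$. Every word $c$ defines a bilinear map
\begin{equation}
R_c(p,p'):=\sum_{\sigma\in\Sigma}v_\sigma(p)\,v_\sigma(p')\,c_\sigma\qquad(p,p'\in\V_D).
\end{equation}

\begin{definition}
A word $c$ belongs to $\mathcal C$ if there is an admissible $\Lambda$ such that $R_c(p,p')=\Lambda(pp')$ for all $p,p'\in\V_D$. In that case $\bit(c)$ is the first coordinate of $R_c(1,1)=\Lambda(1)$.
\end{definition}

We have $\bit(c)\in\F_2$ because $\Lambda(1)=\Lambda(1)^2$. The valid pairs $(c,\Lambda)$ are the solutions of an $\F_2$-linear system of size $\mathrm{poly}(q^m)$, so Gaussian elimination gives a basis of $\mathcal C$.

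\subsection{Satisfiable Instances}

\begin{proof}[Proof of Theorem \ref{thm:code}, Sparse Codeword]
Take $w$ and $y$ from the first part of Lemma \ref{lem:pencil}. For $0\le i<m$, write $w^{h^i}=g_i(\xi)$, where $g_i$ is a polynomial over $\F_q$ of degree less than $\ell$. By Lagrange interpolation, there are coefficients $\lambda_a\in\K$ such that $g(\xi)=\sum_{a\in\F_q}\lambda_ag(a)$ for every polynomial $g$ of degree less than $q$. Define
\[
\sigma(a):=(g_0(a),\dots,g_{m-1}(a))\in\Sigma,\qquad c_\sigma:=\sum_{a\in\F_q:\ \sigma(a)=\sigma}\lambda_a\,y .
\]
The word $c$ has weight at most $q$. For $j,j'\le D$, the polynomial $\prod_ig_i^{j_i+j'_i}$ has degree less than $2mh\ell\le q$. Therefore
\[
R_c(Z^j,Z^{j'})=\sum_{a\in\F_q}\lambda_a\prod_ig_i(a)^{j_i+j_i'}\,y=\prod_ig_i(\xi)^{j_i+j'_i}\,y=w^{j+j'}y .
\]
So $R_c(p,p')=\Lambda(pp')$ for the admissible map $\Lambda(p)=p(w)\,y$. Hence $c\in\mathcal C$ and $\bit(c)=y_0=1$.
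\end{proof}

\subsection{Unsatisfiable Instances}

The next lemma says that a nonzero solution of the constraints cannot obey a short recurrence. The multiplier $F$ is needed for the decoder.

\begin{lemma}\label{lem:rigid}
Suppose $\Phi$ is unsatisfiable. Let $\mathcal R=\K[Z]/(G)$ for a nonzero polynomial $G$, and let $F\in\mathcal R$. If a $\K$-linear map $\phi:\mathcal R\to\K^b$ satisfies
\begin{equation}\label{eq:twisted}
\phi(Fp^2)=\phi(p)^2\quad\text{and}\quad A\phi(p)=B\phi(Zp)\qquad\text{for all }p\in\mathcal R,
\end{equation}
then $\phi=0$.
\end{lemma}
\begin{proof}
Iterating the first identity gives $\phi(p)^{2^k}=\phi(F^{2^k-1}p^{2^k})$ for all $k$. Thus $\phi$ vanishes on nilpotent elements, and we may replace $G$ by the product of its distinct irreducible factors. Then $\mathcal R$ is a direct product of finite field extensions of $\K$. It suffices to show that $\phi$ vanishes on each factor $\mathbb L$.

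On $\mathbb L$, the elements $Z$ and $F$ act as multiplication by some $w,\mu\in\mathbb L$. Let $\Tr$ be the trace from $\mathbb L$ to $\K$. The trace form is nondegenerate, so there is $y\in\mathbb L^b$ with $\phi(p)=\Tr(py)$ for all $p\in\mathbb L$. The trace is $\K$-linear and commutes with squaring. Hence Equation \ref{eq:twisted} becomes
\[
\Tr\big(p^2(\mu y-y^2)\big)=0\quad\text{and}\quad\Tr\big(p\,(Ay-wBy)\big)=0\qquad\text{for all }p\in\mathbb L .
\]
Every element of $\mathbb L$ is a square, so $y^2=\mu y$ and $Ay=wBy$. The first equation says that each coordinate of $y$ is $0$ or $\mu$. If $\mu=0$, then $y=0$. Otherwise $y/\mu\in\F_2^b$, and the second part of Lemma \ref{lem:pencil} gives $y=0$.
\end{proof}

\begin{corollary}\label{cor:rigid}
Suppose $\Phi$ is unsatisfiable, $\Lambda$ is admissible, and $G\in\V_D$ is nonzero. If $\Lambda(Gp)=0$ for all $p\in\V_{\deg G}$, then $\Lambda(1)=0$.
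\end{corollary}
\begin{proof}
This is immediate if $G$ is constant. Otherwise, $\Lambda$ vanishes on all multiples of $G$ in $\V_{2\deg G}$. Its restriction to that space therefore induces a linear map $\phi$ on $\K[Z]/(G)$. Every residue has a representative $p$ of degree less than $\deg G$, and then $p^2$ and $Zp$ lie in $\V_{2\deg G}$. So Equation \ref{eq:admissible} gives Equation \ref{eq:twisted} with $F=1$. By Lemma \ref{lem:rigid}, $\Lambda(1)=\phi(1)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:code}, Distance]
Let $c\in\mathcal C$ have weight at most $D$, and let $\Lambda$ be its admissible map. Since $\dim\V_D=D+1$, some nonzero $G\in\V_D$ has $v_\sigma(G)=0$ for every $\sigma$ in the support of $c$. Then $\Lambda(Gp)=R_c(G,p)=0$ for all $p\in\V_D$. Corollary \ref{cor:rigid} gives $\bit(c)=0$.
\end{proof}

\subsection{Decoding}

\begin{algorithm}[h]
\caption{Decoding the Distinguished Bit}\label{alg:decode}
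\begin{algorithmic}
\Procedure{Decode}{$\tilde c\in(\K^b)^\Sigma$, $\rho$}\Comment{Return $0$ if any step has no solution.}
\State \textbf{Step 1.} Find a nonzero $Q\in\V_{\rho^2+\rho}$ such that
\[R_{\tilde c}(Z^iQ,p)=R_{\tilde c}(Q,Z^ip)\qquad\text{for all }0\le i\le\rho\text{ and }p\in\V_{D-\rho}.\]
\State Define $U(p):=R_{\tilde c}(Q,p)$ for $p\in\V_D$.
\State \textbf{Step 2.} Find a nonzero $P\in\V_\rho$ such that
\[U(QP^2p^2)=U(Pp)^2\quad\text{and}\quad AU(Pp)=BU(ZPp)\qquad\text{for all }p\in\V_\rho.\]
\State \textbf{Step 3.} Find an admissible $\Lambda'$ such that
\[\Lambda'(QPp)=U(Pp)\qquad\text{for all }p\in\V_{\rho^2+2\rho}.\]
\State \Return the first coordinate of $\Lambda'(1)$.
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm:code}, Decoding]
The assumption $(\rho+3)^2\le h^m$ implies $\rho^2+5\rho\le D-\rho$. So all expressions in Algorithm \ref{alg:decode} are defined, and every argument of $U$ in Steps 2 and 3 lies in $\V_{D-\rho}$. In each step it suffices to test monomials $p=Z^j$, and the conditions form an $\F_2$-linear system in the unknown. (Step 2 is linear because $P\mapsto P^2$ is additive.) This proves the running time bound.

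Now suppose $\Phi$ is unsatisfiable and $\tilde c$ differs from $c\in\mathcal C$ on a set $T$ of at most $\rho$ positions. Let $\Lambda$ be the admissible map of $c$ and let $E=R_{\tilde c-c}$. Then
\[
R_{\tilde c}(p,p')=\Lambda(pp')+E(p,p').
\]
Call $p\in\V_D$ \emph{clean} if $v_\sigma(p)=0$ for all $\sigma\in T$. This is at most $\rho$ linear conditions on $p$, and it implies $E(p,\cdot)=0$. For each step we show that a solution exists, and then analyse an arbitrary solution.

\emph{Step 1.} Requiring $Q,ZQ,\dots,Z^\rho Q$ to be clean imposes at most $\rho^2+\rho$ conditions on a space of dimension $\rho^2+\rho+1$. Any nonzero $Q$ that meets them is a solution, since both sides of the identity equal $\Lambda(Z^iQp)$.

Let $Q$ be any solution and put $e(p):=E(Q,p)$, so that
\begin{equation}\label{eq:U}
U(p)=\Lambda(Qp)+e(p).
\end{equation}
Cancelling the $\Lambda$ terms in Step 1 gives $E(Z^iQ,p)=e(Z^ip)$ for $i\le\rho$ and $p\in\V_{D-\rho}$. Since $\dim\V_\rho=\rho+1$, there is a nonzero $G\in\V_\rho$ such that $GQ$ is clean. By linearity, $e(Gp)=E(GQ,p)=0$ for all $p\in\V_{D-\rho}$. Thus the restriction of $e$ to $\V_{D-\rho}$ induces a linear map $\bar e$ on $\mathcal R=\K[Z]/(G)$.

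\emph{Step 2.} By admissibility, the map $p\mapsto\Lambda(Qp)$ satisfies the identities required of $U$, for every $P\in\V_\rho$. By Equation \ref{eq:U} and the additivity of squaring, $P$ is therefore a solution if and only if
\begin{equation}\label{eq:step2}
e(QP^2p^2)=e(Pp)^2\quad\text{and}\quad Ae(Pp)=Be(ZPp)\qquad\text{for all }p\in\V_\rho .
\end{equation}
For $P=G$ every term is zero, so a solution exists.

Let $P$ be any solution and define $\phi(p):=\bar e(Pp)$ on $\mathcal R$. Every residue has a representative in $\V_\rho$, so Equation \ref{eq:step2} gives Equation \ref{eq:twisted} with $F=QP$. Lemma \ref{lem:rigid} yields $\phi=0$. Consequently
\begin{equation}\label{eq:filtered}
U(Pp)=\Lambda(QPp)\qquad\text{for all }p\in\V_{\rho^2+2\rho}.
\end{equation}

\emph{Step 3.} By Equation \ref{eq:filtered}, $\Lambda$ is a solution. Let $\Lambda'$ be any solution. Then $\Lambda'-\Lambda$ is admissible and vanishes on $QPp$ for all $p\in\V_{\rho^2+2\rho}$. The polynomial $QP$ is nonzero and has degree at most $\rho^2+2\rho$. Corollary \ref{cor:rigid} gives $\Lambda'(1)=\Lambda(1)$, so the algorithm returns $\bit(c)$.
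\end{proof}

\subsection{The Estimation Problem}\label{sec:problem}

The decoder corrects many errors, but they are only a small fraction of the positions. We now bundle the symbols into records so that a constant fraction of the records may be corrupted.

Let $s\ge512$ be a power of two and put $r=s/64$. Let $\Phi$ have size $\ell$, where $\log_2s\le\ell\le s$. We apply Theorem \ref{thm:code} with $h=\ell$, with $\rho=r$, and with the least $m$ such that $\ell^m\ge(r+3)^2$. Since $(r+3)^2\le s^2\le4^\ell$, we have $m\le\ell$ and $\ell^m\le s^3$. Setting $\Delta:=\lceil16\log|\Sigma|\rceil$, we get
\begin{equation}\label{eq:params}
q\le4\ell^3\le\ell^4,\qquad|\Sigma|\le s^{12},\qquad\Delta\le140\,\ell .
\end{equation}

We call the elements of $[r]$ \emph{seats}. A \emph{committee map} $\Gamma:\Sigma\to[r]^\Delta$ assigns a list of seats to each position. A set of seats \emph{captures} $\sigma$ if it contains at least half of the entries of $\Gamma(\sigma)$, counted with multiplicity. We call $\Gamma$ \emph{good} if every set of at most $r/4$ seats captures at most $r$ positions.

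\begin{lemma}\label{lem:committee}
A uniformly random $\Gamma$ is good with probability at least $1-2^{-r}>0.99$.
\end{lemma}
\begin{proof}
Fix a set of at most $r/4$ seats. It captures different positions independently, each with probability at most $e^{-\Delta/8}\le|\Sigma|^{-2}$ by Hoeffding's inequality. A union bound shows that $\Gamma$ fails to be good with probability at most $2^r\binom{|\Sigma|}{r}|\Sigma|^{-2r}\le(2/|\Sigma|)^r\le2^{-r}$.
\end{proof}

\begin{definition}[The Class $\mathcal P_{s,\kappa}$]
Let $\mathbf c=(c^{(1)},\dots,c^{(\kappa)})\in\mathcal C^\kappa$. The \emph{share} of seat $i$ lists the symbols $c^{(j)}_\sigma$ for all $j\in[\kappa]$ and all $\sigma$ such that $i$ appears in $\Gamma(\sigma)$. A sample from $\mathcal D_{\Phi,\Gamma,\mathbf c}$ is the record
\[
(\Phi,\ \Gamma,\ i,\ \text{the share of seat }i),\qquad\text{with $i$ uniform in }[r].
\]
Its parameter is $\nu=(\bit(c^{(1)}),\dots,\bit(c^{(\kappa)}))$. The class $\mathcal P_{s,\kappa}$ consists of these distributions for all unsatisfiable $\Phi$ of size between $\log_2s$ and $s$, all good $\Gamma$, and all $\mathbf c\in\mathcal C^\kappa$.
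\end{definition}

By Equation \ref{eq:params}, the records can be padded to a common length $\mathrm{poly}(s)$.

The estimator $f$ works as follows. It takes the most common pair $(\Phi,\Gamma)$ in its input. For each seat, it takes the most common share among the records naming that seat. For each position $\sigma$, it takes a plurality vote over the entries of $\Gamma(\sigma)$. It then runs Algorithm \ref{alg:decode} on each of the $\kappa$ resulting words. Ties and missing or malformed values are resolved by fixed defaults. Thus $f$ runs in polynomial time on every input.

\begin{proposition}\label{prop:upper}
The Robust Estimation and Private Estimation properties of Theorem \ref{thm:main} hold.
\end{proposition}
\begin{proof}
Let $n\ge s=64r$. By Hoeffding's inequality and a union bound, every set of $r/4$ seats receives more than $n/8$ of the $n$ samples, except with probability $2^re^{-n/32}\le e^{-n/64}$. Assume this event holds, and replace any $n/16$ or fewer records.

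The most common pair $(\Phi,\Gamma)$ is unchanged. Suppose seat $i$ received $n_i$ samples. Its recovered share can be wrong only if the number of its records that were replaced, plus the number of replacements naming it, is at least $n_i$. Each replacement is counted at most twice over all seats. So the wrong seats received at most $n/8$ samples in total, and hence there are fewer than $r/4$ of them. Since $\Gamma$ is good, at most $r=\rho$ positions get a wrong symbol. Theorem \ref{thm:code} shows that $f$ returns $\nu$.

For the algorithm with unbounded time, let $L(x,y)$ be the least number of records of $x$ that must be replaced to make $f$ return $y$, capped at $n$. Robustness shows that, except with probability $e^{-8}$, we have $L(X,\nu)=0$ and $L(X,y)>n/16$ for all $y\ne\nu$. So Lemma \ref{lem:select} applies once $n\ge\max\{s,16Ct\}$.

For sample-and-aggregate, run $f$ on $\lceil2Ct\rceil$ disjoint batches of size $s$. By Markov's inequality, at least three quarters of the answers equal $\nu$, except with probability $4e^{-8}$. Apply Lemma \ref{lem:select} with $-L(x,y)$ equal to the number of answers that are $y$.
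\end{proof}

\section{Lower Bound}

We now show that a private algorithm which saves a factor of $g=st/n$ over sample-and-aggregate can decide quadratic systems of size $\Omega(g^{1/4})$. The reduction itself is unconditional.

\begin{theorem}[Lower Bound -- General Version]\label{thm:general}
Let $M$ be an $(\varepsilon,\delta)$-differentially private algorithm that is accurate for $\mathcal P_{s,\kappa}$ with $n$ samples. Suppose
\begin{equation}\label{eq:saving}
\log_2s\le\ell\le s\qquad\text{and}\qquad n\le\frac{st}{(40\ell)^4}.
\end{equation}
Then satisfiability of quadratic systems of size $\ell$ can be decided, with error probability at most $1/3$, using $O(1)$ calls to $M$ and $\mathrm{poly}(s,n)$ additional time.
\end{theorem}

The proof exploits the fact that accuracy is promised only on $\mathcal P_{s,\kappa}$, whereas privacy must hold on all inputs. These include the inputs built from satisfiable systems.

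\begin{proof}
Given $\Phi$, perform the following experiment. Construct $\mathcal C$ as in Section \ref{sec:problem}. Draw $\Gamma$ and $\mathbf c\in\mathcal C^\kappa$ uniformly at random, and compute $\nu$. Draw $X\gets\mathcal D_{\Phi,\Gamma,\mathbf c}^n$ and test whether $M(X)=\nu$.

Suppose $\Phi$ is unsatisfiable. By Lemma \ref{lem:committee}, the distribution lies in $\mathcal P_{s,\kappa}$ with probability at least $0.99$. So the test passes with probability at least $0.89$.

Suppose instead that $\Phi$ is satisfiable. Fix $\Gamma$, and let $c^*$ be a codeword of weight at most $q$ with $\bit(c^*)=1$. Let $J$ be the set of seats that appear in $\Gamma(\sigma)$ for some $\sigma$ in the support of $c^*$. By Equation \ref{eq:params}, $|J|\le q\Delta\le560\,\ell^4$. Obtain $X'$ from $X$ by nulling every record whose seat lies in $J$. The expected number of nulled records is
\[
\frac{n|J|}{r}\le\frac{64\cdot560\,\ell^4\,n}{s}\le\frac{64\cdot560}{40^4}\,t\le\frac t{50}.
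\]
For each $j$, adding $c^*$ to $c^{(j)}$ preserves the uniform distribution on $\mathcal C^\kappa$, flips the $j$-th bit of $\nu$, and changes no share outside $J$. Hence $\nu$ is uniform and independent of $X'$. By Lemma \ref{lem:hide}, the test passes with probability at most $0.8$.

A constant number of independent repetitions distinguishes the two cases. Note that $c^*$ and $X'$ appear only in the analysis.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Proposition \ref{prop:upper}, only hardness remains. We may assume $\gamma\le1$. Given a system of size $\ell$, let $s$ be the least power of two with $s^\gamma\ge(40\ell)^4$. Then $s=\mathrm{poly}(\ell)$, and Equation \ref{eq:saving} holds for all large $\ell$. Theorem \ref{thm:general} decides the system in randomised polynomial time.
\end{proof}

\subsection{Polylogarithmic \& Average-Case Variants}\label{sec:variants}

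\begin{corollary}[Polylogarithmic Savings]\label{cor:polylog}
Fix $k>4$. Suppose a polynomial-time $(\varepsilon,\delta)$-differentially private algorithm is accurate for $\mathcal P_{s,\kappa}$ with $n\le st/(\log s)^k$ samples, for all large $s$. Then quadratic systems of size $\ell$ can be decided in randomised time $\exp(O(\ell^{4/k}))$.
\end{corollary}
\begin{proof}
Let $s$ be the least power of two with $(\log s)^k\ge(40\ell)^4$. Then $\log s=\Theta(\ell^{4/k})$, so Equation \ref{eq:saving} holds for large $\ell$. Apply Theorem \ref{thm:general}.
\end{proof}

The class $\mathcal P_{s,\kappa}$ is defined in terms of unsatisfiability, so one might suspect that its hard members are difficult to generate. Under a standard assumption they are easy to generate.

\begin{corollary}[Average-Case Hardness]
Suppose one-way functions exist, and fix $\gamma\in(0,1]$. There is a polynomial-time samplable prior over distributions $\mathcal D_{\Phi,\Gamma,\mathbf c}$, with all but negligible mass on $\mathcal P_{s,\kappa}$, such that the following holds. No polynomial-time $(\varepsilon,\delta)$-differentially private algorithm with $n\le s^{1-\gamma}t$ samples outputs $\nu$ with probability at least $0.9$, on average over the prior, for all large $s$.
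\end{corollary}
\begin{proof}
Take a pseudorandom generator that stretches $\lambda$ bits to $2\lambda$ bits \cite{HILL99}. For a string $z$, let $\Phi_z$ be a quadratic system of size $\mathrm{poly}(\lambda)$ that is satisfiable exactly when $z$ is in the image of the generator. Set $\ell=\lfloor s^{\gamma/4}/40\rfloor$, choose $\lambda=s^{\Omega(1)}$ so that $\Phi_z$ has size at most $\ell$, and pad it to size $\ell$.

The prior draws $z$, $\Gamma$, and $\mathbf c$ uniformly. It leaves $\mathcal P_{s,\kappa}$ with probability at most $2^{-\lambda}+2^{-r}$. An algorithm as in the statement would pass the test from the proof of Theorem \ref{thm:general} with probability at least $0.9$ for uniform $z$. For pseudorandom $z$ the system is satisfiable, so privacy alone bounds this probability by $0.8$. This would break the generator.
\end{proof}

\subsection{Example Application: Learning Parities}

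\begin{proof}[Proof of Theorem \ref{thm:parity}]
We may assume $\gamma<1$. Choose a constant $m$ with $m^2-m-5>(1-\gamma)(m^2+m+4)$. Given $\Phi$, pad its size $\ell$ to a large power of two and apply Theorem \ref{thm:code} with $h=\ell^m$. Then $q=O(\ell^{m+1})$. Writing each symbol in a basis over $\F_2$ takes $O(\ell^4)$ bits, and makes $\mathcal C$ a binary code of length $d=O(\ell^{m^2+m+4})$.

If $\Phi$ is satisfiable, some codeword with bit $1$ has binary weight at most $W=O(\ell^{m+5})$. If $\Phi$ is unsatisfiable, all such codewords have binary weight at least $K=\ell^{m^2}$. By the choice of $m$,
\begin{equation}\label{eq:gap}
d^{1-\gamma}\,W/K\to0\qquad\text{as }\ell\to\infty .
\end{equation}

If $\bit$ vanishes on $\mathcal C$, then $\Phi$ is unsatisfiable and we are done. Otherwise compute a matrix $H\in\F_2^{d\times d}$ with column span $\mathcal C$ such that $\bit(Hu)=u_1$ for all $u$. Let $\mathcal A$ be the distribution of $a=H^\top\omega$, where the bits of $\omega$ are independent and equal $1$ with probability $1/K$. Writing $|Hu|$ for the binary weight, we have
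\begin{equation}\label{eq:bias}
\pr{\langle u,a\rangle=1}=\tfrac12\Big(1-(1-2/K)^{|Hu|}\Big).
\end{equation}
This exceeds $0.4$ whenever $|Hu|\ge K$. If $\Phi$ is unsatisfiable, that is the case for every $u$ with $u_1=1$. If $\Phi$ is satisfiable, then some $u^*$ with $u^*_1=1$ has $\pr{\langle u^*,a\rangle=1}\le W/K$.

\emph{One bit.} Draw $\theta$ uniformly, generate $n$ records from $\mathcal A$ and $\theta$, and test whether the algorithm returns $\theta_1$. If $\Phi$ is unsatisfiable, the test passes with probability at least $0.9$. If $\Phi$ is satisfiable, null the records with $\langle u^*,a\rangle=1$. By Equation \ref{eq:gap}, their expected number is $o(1/\varepsilon)$. The remaining data is unchanged when $\theta$ is replaced by $\theta+u^*$, so it is independent of $\theta_1$. Lemma \ref{lem:hide} with $\kappa=1$ bounds the probability of passing by $0.8$. Repetition decides $\Phi$.

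\emph{Proper PAC learning.} For $a\gets\mathcal A$, let $a^\circ=(0,a_2,\dots,a_d)$. Give the learner $n$ independent records $(a^\circ,a_1)$. From its output form $\hat u=(1,\hat\theta_2,\dots,\hat\theta_d)$, and accept if $|H\hat u|<K$. We never accept when $\Phi$ is unsatisfiable.

Suppose $\Phi$ is satisfiable. Call an output \emph{bad} unless it is a vector $\hat\theta$ with $\mathbb P[\langle\hat\theta+u^*,a^\circ\rangle=1]\le1/4$. On the correctly labelled records $(a^\circ,\langle u^*,a^\circ\rangle)$, the output is bad with probability at most $\beta$. Our records differ from these only where $\langle u^*,a\rangle=1$. By Equation \ref{eq:gap} and Markov's inequality, there are at most $\log(1/\beta)/(4\varepsilon)$ such records with probability at least $0.9$.

Each replacement is two neighbouring steps. So Equation \ref{eq:group} shows that our output is bad with probability at most $0.1+\beta^{-1/2}\beta\le0.6$. For an output that is not bad,
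\[
\pr{\langle\hat u,a\rangle=1}=\pr{\langle u^*,a\rangle+\langle\hat\theta+u^*,a^\circ\rangle=1}\le W/K+1/4<0.4 ,
\]
and Equation \ref{eq:bias} gives $|H\hat u|<K$. Thus we accept with probability at least $0.4$, and repetition decides $\Phi$.
\end{proof}

For completeness, we check the upper bounds quoted for the one-bit task. Except with probability $2^de^{-n/32}$, every parity with the wrong first bit mislabels at least $n/8$ of $n$ samples. So Gaussian elimination finds $\theta_1$ from $O(d)$ samples, and sample-and-aggregate uses $O(d/\varepsilon)$. With unbounded time, we apply Lemma \ref{lem:select} to the least number of mistakes made by a parity with first bit $y$. This needs only $O(d+1/\varepsilon)$ samples.

\section{Discussion}

We have exhibited a problem that can be solved from $O(s+t)$ samples efficiently and robustly, and also from $O(s+t)$ samples privately. Unless $\NP\subseteq\BPP$, solving it both efficiently and privately takes nearly $st$ samples.

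\subsection{Interpretation}

Table \ref{tab:summary} summarises the bounds. In the black-box setting, polynomially many queries save only a logarithmic factor over sample-and-aggregate \cite{SS25,BLMS26}. Lines 4 and 5 show that full knowledge of the problem changes this very little in the worst case. An efficient method with a polynomial saving must therefore rely on some further property of the estimator or the model. Neither an exponentially small failure probability nor a constant breakdown point is enough.

\begin{table}[h]
\centering
\begin{tabular}{|c|l|l|l|}
\hline
&Algorithm&Samples&Assumption\\
\hline\hline
1&Robust, polynomial time&$s$ suffice&none\\
2&Private, unbounded time&$O(s+t)$ suffice&none\\
3&Private, polynomial time&$O(st)$ suffice&none\\
\hline
4&Private, polynomial time&$s^{1-\gamma}t$ do not suffice&$\NP\not\subseteq\BPP$\\
5&Private, polynomial time&$st/\mathrm{polylog}(s)$ do not suffice&$\exp(\ell^{\Omega(1)})$ hardness\\
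\hline
\end{tabular}
\caption{Sample complexity of estimating $\nu$ over $\mathcal P_{s,\kappa}$, with $t$ as in Equation \ref{eq:t}. Line 5 is Corollary \ref{cor:polylog}.}
\label{tab:summary}
\end{table}

\subsection{Limitations \& Further Work}

Line 4 exceeds Line 2 only when $t$ is at least a small power of $s$. For smaller $t$ we need the stronger assumption in Line 5. Our reduction also loses in the exponent. A saving of $g$ decides instances of size about $g^{1/4}$, whereas the black-box cost $e^{\Theta(g)}$ corresponds to exhaustive search over $\Theta(g)$ bits. We have not tried to optimise this exponent or the length of the records.

Theorem \ref{thm:parity} concerns worst-case example distributions. It says nothing about uniform examples, and its second part does not cover improper learners.

Finally, both the squaring constraint and the dictionary rely on finite fields. We do not know whether the analogous statement holds for linear regression.

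\begin{openproblem}
Consider records $(a,\langle\theta,a\rangle)$ with $a,\theta\in\mathbb Q^d$ of polynomial bit length and $\theta_1\in\{0,1\}$. Suppose $\pr{\langle u,a\rangle\ne0}\ge1/4$ for every $u$ with $u_1\ne0$. Is it $\NP$-hard to estimate $\theta_1$ under $(\varepsilon,0)$-differential privacy from $d^{1-\gamma}/\varepsilon$ samples, for every constant $\gamma>0$?
\end{openproblem}

\end{document}
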